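# Multi-Task Regression Beyond the Unconstrained Feature Model: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unconstrained Feature Model (UFM), a multi-task regression model never has larger training mean-squared error (MSE) than equally regularized single-task models. Andriopoulos et al. proved this and observed the same ordering in ReLU networks trained with weight decay. This paper determines how much of the guarantee holds at the global minima of such networks. Measure errors relative to the total target variance. If the single-task networks have total error $\varepsilon\to0$, the largest possible error of a multi-task network with $L$ layers is $(C_L+o(1))\sqrt\varepsilon$, where
$$C_2=1,\qquad C_L=(L-1)\Big(\frac{L-1}{L-2}\Big)^{1-2/L}\quad(L\ge3).$$
We prove the upper bound and construct matching examples for every depth and every ratio of the two weight decays. Three training points already force the square root. We also show that on Gaussian inputs with linear targets and small weight decay, three- and four-layer networks reverse the UFM ordering for every non-diagonal target covariance.

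## 1 Introduction

Many applications of deep neural networks (DNNs), from robot control to autonomous driving, require several real-valued targets to be predicted from one input. One can train a single network for all the targets or a separate network for each. The two designs are hard to compare mathematically, because the global minima of a regularized DNN are rarely known.

Andriopoulos, Basnet, Guevara, Guo and Ross [1] make the comparison in the UFM, which treats the last-layer features as free variables and penalizes them in place of the hidden parameters. Their Theorem 4.2 says that the multi-task training MSE is at most the total single-task training MSE, provided the single-task models are regularized at least as strongly. Their experiments use ordinary weight decay and show the same ordering across a range of widths and depths. It is therefore natural to try to extend the theorem to the loss used in those experiments.

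We study two questions about the global minima of that loss:

1. **The best possible guarantee:** If the single-task networks fit the data well, how well must the multi-task network fit it?
2. **Simple data:** Do the UFM predictions hold at least for Gaussian inputs and linear targets?

Our answers are as follows.

- The best guarantee is a square-root law. A relative single-task error of $\varepsilon$ allows a relative multi-task error of $(C_L+o(1))\sqrt\varepsilon$, and no more. So the UFM inequality cannot be recovered by allowing a constant factor, nor by multiplying the single-task weight decay by a constant.
- On Gaussian linear data, two-layer networks reproduce the UFM value. With three or four layers and small weight decay, any correlation between the targets makes the multi-task MSE strictly larger. The UFM rule for when to whiten the targets also changes.

## 2 Related work

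The UFM was introduced to explain neural collapse [2, 3] and was applied to multivariate regression in [4, 1]. Rangamani and Unal [5] measure regression collapse in the hidden layers of trained networks. Súkeník, Lampert and Mondelli [6] show that in classification, a deep ReLU version of the UFM can prefer low-rank solutions to collapsed ones. Our inexpensive network for sparse inputs is in the spirit of their construction and of computation in superposition [7].

Multi-output networks with weight decay are studied in [8, 9, 10]. Closest to our examples is the neuron-sharing theorem of Shenouda et al. [9], by which merging nearby neurons that serve different outputs lowers the regularized loss. Our three-point example uses this mechanism and bounds its effect on the MSE at every depth. Negative transfer is usually studied for test error or limited shared capacity [11]. Here the width is unrestricted and the error is measured on the training set.

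We also use known facts about the cost of representing a function. For deep linear networks this cost is a power of a Schatten quasi-norm [12], and Jacot [13] bounds the cost of a ReLU network from below through its Jacobian at a point. The cost is subadditive and, with free biases, homogeneous of degree $2/L$; see Ongie and Parhi [14]. Width reduction at minimizers appears in [15, 9]. Lemma B.3 uses an elementary form of Savaré's estimate for the positive part of a function [16].

To the best of our knowledge, no earlier work determines the worst-case relation between multi-task and single-task training MSE for ReLU networks, even with one hidden layer.

## 3 The parameter-regularized loss

The training set is $\{(x_j,y_j)\}_{j=1}^M\subset\mathbb R^D\times\mathbb R^n$. Let $V>0$ be the trace of the sample covariance of the targets. For functions on the training set, write $\langle u,v\rangle=M^{-1}\sum_ju_j\cdot v_j$ and $\|u\|^2=\langle u,u\rangle$. We use $|\cdot|$ for the Euclidean norm.

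A ReLU network with $L\ge2$ layers computes
$$h_0=x,\qquad h_l=(W_lh_{l-1}+b_l)_+\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+b_L.$$
We use the parameter-regularized loss of [1, Eq. (1)], with every parameter penalized except the output bias:
$$\frac12\|y-f\|^2+\lambda R,\qquad R=\frac12\sum_{l\le L}\|W_l\|_F^2+\frac12\sum_{l<L}|b_l|^2.\tag{1}$$
The UFM is meant to describe highly expressive networks, so we minimize over all finite hidden widths. Throughout, $p:=2/L$ and $\gamma:=\prod_l\|W_l\|_F$.

**Lemma 3.1.**

(i) *The function $f$ is $\gamma$-Lipschitz, and $\frac12\sum_l\|W_l\|_F^2\ge\frac L2\gamma^p$.*

(ii) *If $f,f'$ have costs $R,R'$ and $0\le s\le1$, then some network computes $(1-s)f+sf'$ at cost at most $(1-s)^pR+s^pR'$.*

(iii) *Global minimizers of (1) exist. At each of them, the residual $r=y-f$ satisfies*
$$0\le\langle r,f\rangle\le\lambda R\le\tfrac L2\langle r,f\rangle.$$

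The constant in our results is
$$C_L:=\inf_{0<s<2}\frac{Ls^p}{2s-s^2}.\tag{2}$$
The infimum is attained at $s=(L-2)/(L-1)$ for $L\ge3$, and is approached as $s\downarrow0$ for $L=2$. This gives the formula in the abstract. In particular, $C_3\approx2.52$, $C_4\approx3.67$, and $L-1\le C_L\le L$.

## 4 Joint vs separate training on arbitrary data

Let $E_{\rm multi}$ be the training MSE $\|y-f\|^2$ of a global minimizer of (1). Let $E_{\rm single}$ be the sum of the training MSEs of $n$ global minimizers, one for each target coordinate, with the same depth and with weight decay $\tilde\lambda$. Put $\rho=\lambda/\tilde\lambda$.

### 4.1 A guarantee for every training set

**Theorem 4.1.** *For every training set, every $L\ge2$, all $\lambda,\tilde\lambda>0$, and any choice of global minimizers,*
$$E_{\rm multi}\le\rho\,C_L\sqrt{V E_{\rm single}}+2E_{\rm single}.$$
*If $L\ge3$ and $\rho\ge1$, the last term can be omitted.*

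The constants do not depend on the number of tasks, the number of samples, or the inputs. The theorem also covers $\lambda>\tilde\lambda$, the network counterpart of the case left open in [1].

### 4.2 Matching examples

Define the worst-case relative error
$$\Phi_{L,\rho}(\varepsilon):=\sup\big\{E_{\rm multi}/V:\ E_{\rm single}/V\le\varepsilon\big\}.$$
The supremum is over all finite training sets, all weight decays with ratio $\rho$, and all global minimizers. The UFM inequality would give $\Phi_{L,\rho}(\varepsilon)\le\varepsilon$ for $\rho\le1$. The following is our main result.

**Theorem 4.2.** *For every $L\ge2$ and $\rho>0$,*
$$\lim_{\varepsilon\downarrow0}\frac{\Phi_{L,\rho}(\varepsilon)}{\sqrt\varepsilon}=\rho\,C_L.$$
*In the examples that give the lower bound, it holds for every choice of global minimizers.*

Thus neither the exponent nor the leading constant in Theorem 4.1 can be improved at any depth. In the examples, most of the data can be fitted by a shared computation that is far cheaper than $n$ separate ones. Each single-task network fits the remaining data at no extra cost. The multi-task network would need $n$ additional channels to do so, and it accepts the error instead.

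The main difficulty is that a deep network might compress those channels nonlinearly. We prevent this by placing the remaining data in many small overlapping clusters. The cluster is identified by an input that only the last hidden layer can afford to decode. The earlier layers are then nearly linear on a typical cluster, whatever their width.

These examples use many tasks and inputs of very different scales. The square root itself needs neither.

**Theorem 4.3.** *Fix $L\ge2$ and $0<\rho\le1$. Take the three scalar inputs $-\sqrt{\lambda/3}$, $0$, $1$, with targets $y=(x_+,x)$. For all sufficiently small $\lambda$, all global minimizers satisfy*
$$E_{\rm multi}\ge\lambda/450,\qquad E_{\rm single}\le200\,\tilde\lambda^2.$$

Here $V\to4/9$, so $E_{\rm multi}$ is at least a constant multiple of $\sqrt{VE_{\rm single}}$, while $E_{\rm multi}/E_{\rm single}\to\infty$.

## 5 Gaussian inputs and target whitening

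We now turn to data that are not designed to be difficult. Let the inputs be i.i.d. $N(0,I_D)$ and let $y=Ax$. Suppose $\Sigma=AA^T$ has eigenvalues $\mu_1\ge\dots\ge\mu_n>0$.

In this section the biases are unpenalized, and the trained networks may be any whose loss is within $o(1)$ of the infimum as $M\to\infty$. We take $\tilde\lambda=\lambda$. Let $E_{\rm white}$ be the MSE obtained by training a multi-task network on $\Sigma^{-1/2}y$ and multiplying its predictions by $\Sigma^{1/2}$.

Put $\tau=(C_L\lambda)^{L/(L-1)}$. For $t>\tau$, let $s(t)$ be the largest solution of $s+\lambda s^{p-1}=\sqrt t$, and set
$$e(t):=\lambda^2s(t)^{2p-2}.$$

**Theorem 5.1.** *Let $L\in\{2,3,4\}$ and $\tau<\mu_n$. Almost surely, as $M\to\infty$,*
$$E_{\rm multi}\to\sum_ie(\mu_i),\qquad E_{\rm single}\to\sum_ie(\Sigma_{ii}).$$
*If $\tau<1$, then also $E_{\rm white}\to e(1)\operatorname{tr}\Sigma$.*

For $L=2$ we have $e(t)=\lambda^2$, which is the UFM value with regularization constant $\lambda^2$. For deeper networks $e$ is strictly convex, with the following consequences.

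**Corollary 5.2.** *Let $L\in\{3,4\}$, and consider the limits in Theorem 5.1.*

(i) *If $\Sigma$ is not diagonal, then $E_{\rm multi}>E_{\rm single}$.*

(ii) *For sufficiently small $\lambda$, whitening lowers the MSE if $\operatorname{tr}\Sigma<\operatorname{tr}\Sigma^{2/L-1}$, and raises it if the opposite strict inequality holds.*

For comparison, the UFM criterion at small regularization is $\operatorname{tr}\Sigma<n$ [1, Theorem 5.2]. With four layers and eigenvalues $9$ and $0.01$, whitening helps although the UFM predicts that it hurts.

## 6 Conclusion

For wide ReLU networks with weight decay, the optimal general replacement for the UFM comparison is a square-root law with constant $\rho C_L$. This does not contradict the theorems or the experiments of [1]. It shows that the ordering seen in those experiments must depend on further properties of the data, the widths, or the optimizer. Identifying those properties is an open problem. We also leave open the best constant for a fixed number of tasks, and for deep networks with unpenalized biases, since our matching construction uses the bias penalty in (1).

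## A Proofs of Lemma 3.1 and Theorem 4.1

*Proof of Lemma 3.1.* Part (i) follows because ReLU is 1-Lipschitz, together with the AM–GM inequality.

For (ii), let $0\le t\le1$. Multiplying $W_l$ by $t^{1/L}$ and $b_l$ by $t^{l/L}$ multiplies the output by $t$ and the cost by at most $t^p$. Rescale both networks in this way and run them side by side.

For (iii), consider hidden layer $l$. Multiply the incoming weights, bias and outgoing weights of its $j$th neuron by $\sqrt{t_j}$, where $t_j\ge0$. The cost and the next layer's preactivations on the training set are affine in $(t_j)$. By Carathéodory's theorem for cones, they can be preserved with at most $Mw+1$ nonzero $t_j$, where $w$ is the width of layer $l+1$. Working backwards from the output bounds all widths in terms of $M,n,L$. At fixed widths the loss is continuous and coercive, so a minimizer exists.

At a minimizer, stationarity under scaling of $(W_L,b_L)$ gives $\langle r,f\rangle=\lambda\|W_L\|_F^2$. Scaling $(W_l,b_l)$ by $t$ and $W_{l+1}$ by $1/t$ preserves $f$, so $\|W_l\|_F^2+|b_l|^2=\|W_{l+1}\|_F^2$. Hence $\|W_L\|_F^2\le R\le\frac L2\|W_L\|_F^2$. ∎

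*Proof of Theorem 4.1.* The output bias is free, so we may center the targets. Then $\|y\|^2=V$.

Let $f$ be the multi-task minimizer, with cost $R$ and residual $r$. Run the single-task minimizers side by side to obtain a network $f'$, with cost $R'$ and residual $r'$. Put
$$a=\|r\|,\qquad b=\|r'\|,\qquad q=\langle r,f\rangle\ge0,\qquad K=\rho C_L.$$
Lemma 3.1(iii) gives $\lambda R\ge q$ and $2\lambda R'\le\rho L(\langle r',y\rangle-b^2)$.

Compare $f$ with $(1-s)f+sf'$. By Lemma 3.1(ii) and $(1-s)^p\le1-ps$,
$$a^2\le(1-s)^2a^2+2s(1-s)\langle r,r'\rangle+s^2b^2-2psq+\rho Ls^p(\langle r',y\rangle-b^2).$$
Subtract $(1-s)^2a^2$ and divide by $s(2-s)$. Take $s=(L-2)/(L-1)$, or let $s\downarrow0$ if $L=2$. Then $\frac{2(1-s)}{2-s}=p$, $\frac s{2-s}=1-p$ and $\frac{2p}{2-s}\ge p$. Therefore
$$Z+pq\le\langle r',Ky+pr\rangle,\qquad Z:=a^2+(K-1+p)b^2.\tag{3}$$

Comparison with constant predictors gives $b^2\le V$, so both claims are immediate if $a<b$. Suppose $a\ge b$, so that $Z\ge Kb^2$. Since $\langle r,y\rangle=a^2+q$, squaring (3) and using Cauchy–Schwarz gives
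$$Z^2+2Kpqb^2\le b^2\big(K^2V+2Kp(a^2+q)+p^2a^2\big).$$
The terms in $q$ cancel. Using $Z^2\ge a^4+2(K-1+p)a^2b^2$, we obtain
$$a^4\le K^2Vb^2+\big(p^2-2(K-1)(1-p)\big)a^2b^2.$$
The coefficient of $a^2b^2$ is at most $2$, which yields $a^2\le Kb\sqrt V+2b^2$. If $L\ge3$ and $\rho\ge1$, then $K\ge2$ and $p\le2/3$, so the coefficient is negative. ∎

## B Proof of Theorem 4.2

The upper bound follows from Theorem 4.1. For the lower bound we work in an idealized problem, which we first show to be a limit of instances of (1).

### B.1 An idealized problem

Let $(x,c)$ be random, where $x$ has finite second moment and the *context* $c$ takes finitely many nonnegative integer values. Let $y$ be a Lipschitz function of $x$, with total variance $V>0$. An *ideal network* is
$$f(x,c)=W_L\big(W_{L-1}h(x)+b_{L-1}+cu\big)_++b_L,$$
where $h=h_{L-2}$ is as in Section 3 and $u$ is an additional parameter vector. Its loss is $E/2+\lambda R_0$, with
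$$E=\mathbb E|y-f|^2,\qquad R_0=\frac12\sum_l\|W_l\|_F^2.$$
Thus the biases and $u$ are free, and only the last hidden layer sees the context. Rescaling the layers achieves $R_0=\frac L2\gamma^p$ without changing $f$. An *optimal error* is a limit of $E$ along a minimizing sequence.

**Lemma B.1.** *Fix such a distribution and $\lambda,\tilde\lambda>0$. There is a sequence of finite training sets, with weight decays of ratio $\lambda/\tilde\lambda$, with the following property. For any choice of global minimizers of (1), every limit point of the pair of relative multi-task and single-task errors has the form $(E/V,\sum_iE_i/V)$. Here $E$ is an optimal error of the ideal multi-task problem at $\lambda$, and $E_i$ is an optimal error of the $i$th ideal single-task problem at $\tilde\lambda$.*

*Proof.* The argument applies to all $n+1$ problems at once. Comparison with a constant predictor bounds the error and the cost of every near-minimizer.

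**Step 1: sampling.** Draw $M$ independent samples. Almost surely, the context frequencies converge, and the empirical law of $x$ in each context converges in the quadratic Wasserstein distance. The $L^2$ norm of a $\Lambda$-Lipschitz function changes by at most $\Lambda$ times this distance.

By Lemma 3.1(i), the sample error minus the population error therefore tends to zero, uniformly over ideal networks whose cost and either error are bounded. So $o(1)$-minimizers of the ideal sample loss form a minimizing sequence for the population loss, with the same limiting errors. The sample variance also converges.

**Step 2: rescaling.** Fix the sample, let $T\to\infty$, and put $a=T^{-3}$ and $z=T^2+cT$. Consider (1) with
$$\text{inputs }a^{5/2-L}(x,z),\qquad\text{targets }a^{5/2}y,\qquad\text{weight decay }a^3\lambda.$$
Write its parameters as $aW_l$ and $a^{5/2-L+l}b_l$. After division by $a^5$, the loss is that of a network with inputs $(x,z)$, targets $y$, weight decay $\lambda$, and cost
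$$R_0+\frac12\sum_{l<L}a^{3-2(L-l)}|b_l|^2.\tag{4}$$
Relative errors and the ratio of weight decays are unchanged. In (4), the last hidden bias has coefficient $a$, and all earlier biases have coefficient at least $1/a$.

**Step 3: every ideal network can be simulated.** Fix an ideal network and put $\omega=T^{-1/L}$. In each layer $l\le L-2$, add one neuron carrying $\omega^lz$, using a chain of weights $\omega$.

For $l\le L-2$, replace the bias $b_l$ by $b_lz/T^2=b_l+o(1)$. This is obtained from the preceding carrier, or from the input $z$, with weights $b_l/(\omega^{l-1}T^2)$. In layer $L-1$, supply $uz/T=uT+cu$ with weights $u/(\omega^{L-2}T)$, and use the bias $b_{L-1}-uT$.

All added weights tend to zero, and the last hidden bias costs $O(aT^2)=o(1)$. So the outputs and the cost converge to those of the ideal network.

**Step 4: every minimizer is nearly ideal.** At a minimizer for the cost (4), the weights are bounded and $b_l\to0$ for $l\le L-2$. Deleting these biases changes the outputs by $o(1)$. The map $h(x,z)$ is then positively homogeneous with bounded Lipschitz constant. On the sample,
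$$h(x,z)=\Big(1+\frac cT\Big)h\Big(\frac x{1+c/T},T^2\Big)=h(x,T^2)+\frac cT\,h(0,T^2)+O(1/T).$$
Absorb the constant input $T^2$ into the first bias and set $u=W_{L-1}h(0,T^2)/T$. This gives an ideal network with no larger cost and the same outputs up to $o(1)$. By Step 3, it is an $o(1)$-minimizer of the ideal sample loss.

Choosing $T$ sufficiently large for each $M$ completes the proof. ∎

### B.2 Three sufficient properties

Fix $0<\kappa<C_L$. For arbitrarily large $N$, we construct ideal problems indexed by small $\lambda=\rho\tilde\lambda$ with the properties below. Unless stated otherwise, asymptotic notation refers to $\lambda\to0$ with $N,L,\kappa,\rho$ fixed.

- **(a)** $V\to V_0>0$, and all optimal single-task errors satisfy $\sqrt{V\sum_iE_i}=(N+o(1))\tilde\lambda$.
- **(b)** Some multi-task network has $E\le(\kappa N+o(1))\lambda$ and $R_0\le r_N$, where $r_N/N\to0$ as $N\to\infty$.
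- **(c)** Uniformly over multi-task networks with $R_0=O(1)$ and $E=O(\lambda)$,
$$R_0\ge\frac{C_L}2\Big(N-\frac E{\kappa\lambda}\Big)-o(1).$$

These properties imply the theorem. By (b), the infimum of the loss is at most $\kappa N\lambda/2+r_N\lambda+o(\lambda)$, so (c) applies along minimizing sequences. It gives
$$\frac E2+\lambda R_0\ge\frac{\kappa N\lambda}2+\frac{C_L-\kappa}{2\kappa}(\kappa N\lambda-E)-o(\lambda).$$
Hence every optimal multi-task error satisfies
$$E\ge\kappa N\lambda\Big(1-\frac{2r_N}{(C_L-\kappa)N}-o(1)\Big).$$

Fix $0<\alpha<1$ and choose $\tilde\lambda=\alpha V_0\sqrt\varepsilon/N$. By (a), the relative single-task error is $(\alpha^2+o(1))\varepsilon<\varepsilon$. Lemma B.1 now yields
$$\liminf_{\varepsilon\downarrow0}\frac{\Phi_{L,\rho}(\varepsilon)}{\sqrt\varepsilon}\ge\rho\alpha\kappa\Big(1-\frac{2r_N}{(C_L-\kappa)N}\Big).$$
Let $N\to\infty$, then $\alpha\uparrow1$ and $\kappa\uparrow C_L$.

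To verify (a), we will find constants $r_0,k>0$ such that each single-task problem satisfies
$$\inf\text{loss}\le r_0\tilde\lambda-\Big(\frac{k^2}2+o(1)\Big)\tilde\lambda^2,\qquad R_0\ge r_0-(k+o(1))\sqrt E,\tag{5}$$
the second inequality holding for all networks with $E=O(\lambda)$. For an optimal error $E_i$, the number $w=\sqrt{E_i}/\tilde\lambda$ then satisfies $w^2-2(k+o(1))w+k^2\le o(1)$. Thus $\sqrt{E_i}=(k+o(1))\tilde\lambda$.

### B.3 The case $L=2$

Let $N=2n$, $\eta=\kappa N\lambda$ and $c\equiv0$. The input $x\in\mathbb R^n$ is:

- the origin, with probability $(1-\eta)/2$;
- a uniform point $\xi\in\{\pm1\}^n$, with probability $(1-\eta)/2$;
- uniform on the signed basis vectors $\pm e_i$, with probability $\eta$.

The targets are $y_i=|x_i|$, so $V\to n/4$. Write $f(x)=\sum_jv_j(w_j\cdot x+\beta_j)_++b_2$, and note that $R_0\ge\sum_j|v_j||w_j|$.

**Property (a).** For each neuron, the symmetry of $\xi$ gives
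$$\big|\mathbb E(w\cdot\xi+\beta)_+-\beta_+\big|\le\tfrac12\mathbb E|w\cdot\xi|\le\tfrac12|w|.$$
For a single-task network, Cauchy–Schwarz then gives
$$R_0\ge2\big(\mathbb Ef(\xi)-f(0)\big)\ge2-4\sqrt{E/(1-\eta)}.$$
The function $\frac12+(1-8\tilde\lambda)(|x_i|-\frac12)$ has error $16\tilde\lambda^2$ and can be computed at cost $2(1-8\tilde\lambda)$. So (5) holds with $r_0=2$ and $k=4$, and $\sqrt{V\sum_iE_i}=(2n+o(1))\tilde\lambda$.

**Property (b).** Let every output equal $n^{-1}\sum_i|x_i|$. This can be done at cost $2\sqrt n$. It fits the first two groups exactly and has error $\eta(1-1/n)$.

**Property (c).** For real $w$ and $\beta$, we have $0\le(\beta+w)_++(\beta-w)_+-2\beta_+\le|w|$. Therefore
$$\sum_i\big[f_i(e_i)+f_i(-e_i)-2f_i(0)\big]\le\sum_{i,j}|v_{ji}||w_{ji}|\le R_0.$$
Apply $t\ge\frac12-\frac12(1-t)^2$ to each $f_i(\pm e_i)$, and note that $|f(0)|=O(\sqrt E)=o(1)$. This gives $R_0\ge n-nE/\eta-o(1)$, which is (c).

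### B.4 Averaged Jacobians

Write $s_i(B)$ for the singular values of $B$ and $\|B\|_{S_r}=(\sum_is_i(B)^r)^{1/r}$. We use the Schatten–Hölder inequality
$$\|AB\|_{S_r}\le\|A\|_{S_{r_1}}\|B\|_{S_{r_2}},\qquad \frac1r=\frac1{r_1}+\frac1{r_2},\quad 0<r_1,r_2\le\infty.$$
It follows from Horn's inequality $\sum_is_i(AB)^r\le\sum_is_i(A)^rs_i(B)^r$ [17].

**Lemma B.2.**

(i) *If $B=W_LD_{L-1}W_{L-1}\cdots D_1W_1$ with all $\|D_l\|_{\rm op}\le1$, then $R_0\ge\frac L2\sum_is_i(B)^p$.*

(ii) *If $L\le4$, the same holds for any average of such products with the $W_l$ fixed.*

(iii) *Every linear map $x\mapsto Bx$ is an $L^2$ limit of ideal networks of cost $\frac L2\sum_is_i(B)^p$.*

*Proof.* Write $B=W_LGW_1$. Hölder's inequality gives $\|G\|_{S_{2/(L-2)}}\le\prod_{1<l<L}\|W_l\|_F$. Hence $\|B\|_{S_p}\le\gamma$, and (i) follows from Lemma 3.1(i). For $L\le4$ the index $2/(L-2)$ is at least $1$. The bound on $G$ is then a bound on a norm and is preserved by averaging, which proves (ii).

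For (iii), use the SVD to factor $B$ into $L$ matrices with singular values $s_i(B)^{1/L}$. Choose biases that keep all neurons active on a large ball, and cancel them at the output. As the ball grows, the Lipschitz constants stay bounded and dominated convergence applies. ∎

Almost everywhere, the Jacobian $Jf$ of a network has the form in (i), with diagonal $0/1$ matrices $D_l$. If $x\sim N(t,\delta^2I)$ and $B=\mathbb E\,Jf(x)$, Gaussian integration by parts gives $\mathbb E[f(x)(x-t)^T]=\delta^2B$. Consequently, for every matrix $A$,
$$\mathbb E|f(x)-Ax|^2=\delta^2\|B-A\|_F^2+\mathbb E\big|f(x)-Ax-(B-A)(x-t)\big|^2.\tag{6}$$

The next lemma takes the place of part (ii) at arbitrary depth.

**Lemma B.3.** *Fix $n$, $L$ and $0<\ell\le1$. Let $t$ be uniform on $\delta\mathbb Z^n\cap[0,\ell]^n$, and let $g,g'$ be standard Gaussian vectors, all independent. As $\delta\to0$,*
$$\mathbb E\,\|Jh(t+\delta g)-Jh(t+\delta g')\|_F^2\to0,$$
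*uniformly over the maps $h=h_{L-2}$ of ideal networks with bounded $R_0$.*

*Proof.* For a scalar function $\phi$, let $\mathcal T(\phi)$ be its Lipschitz constant plus the supremum, over all unit-speed lines, of the total variation of its derivative along the line. This is a seminorm that vanishes on constants.

For piecewise linear $\phi$ we have $\mathcal T(\phi_+)\le3\mathcal T(\phi)$. Indeed, on a line the slope of $\phi_+$ can jump downward only where $\phi>0$, and there it has the same jump as the slope of $\phi$. The upward jumps exceed the downward jumps in total by at most $2\operatorname{Lip}(\phi)$.

A first-layer preactivation with weights $w$ has $\mathcal T=|w|$. Applying Cauchy–Schwarz in each later layer, the coordinates $h^{(j)}$ of $h$ satisfy
$$\sum_j\mathcal T(h^{(j)})^2=O(1),\tag{7}$$
with a bound that depends on neither the widths nor the biases.

Let $Q=[-1,2]^n$, and let $C$ denote constants depending only on $n$. For smooth $\phi$ and any unit vector $\nu$, integration along lines bounds the integral of $|\partial_\nu^2\phi|$ over any translate of $Q$ by $C\mathcal T(\phi)$. By polarization, the same holds for the whole Hessian. Integrating along segments and using $|\nabla\phi|\le\mathcal T(\phi)$ gives
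$$\int_Q|\nabla\phi(x+v)-\nabla\phi(x-v)|^2\,dx\le C|v|\,\mathcal T(\phi)^2.\tag{8}$$
Mollification does not increase $\mathcal T$, so (8) also holds for piecewise linear $\phi$.

Now let $X=t+\delta(g+g')/2$ and $v=\delta(g-g')/2$. These are independent. The grid has at least $(\ell/\delta)^n$ points, so the density of $X$ is at most
$$(\ell\sqrt\pi)^{-n}\sup_x\sum_{k\in\mathbb Z^n}e^{-|x-k|^2}=O(1).$$
By (7) and (8), the expectation in the lemma is $O(\delta)+O(\Pr[X\notin Q])=o(1)$. ∎

### B.5 The case $L\ge3$

Let $m$ be a power of two, $N=n=m^2$, and $\delta=(\kappa\lambda)^{1/3}$. Let $t_1,\dots,t_K$ be the points of $\delta\mathbb Z^n\cap[0,1/(4m)]^n$. The data are as follows.

- With probability $1-\delta$, the context is $c=0$ and $x$ is uniform on $\{\pm e_i\}$.
- With probability $\delta$, the context is uniform on $\{1,\dots,K\}$ and $x=t_c+\delta g$, with $g$ standard Gaussian.

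The target is $y=x$, so $V\to1$.

**Property (a).** For a network trained on task $i$,
$$\gamma\ge\tfrac12\big(f(e_i,0)-f(-e_i,0)\big)\ge1-\sqrt{nE/(1-\delta)}.$$
When $E=O(\lambda)$, this gives $R_0\ge\frac L2-(\sqrt n+o(1))\sqrt E$. Next apply Lemma B.2(iii) to $(1-n\tilde\lambda)x_i$. The error is $(n+o(1))\tilde\lambda^2$, and the cost is at most $\frac L2-n\tilde\lambda$. So (5) holds with $r_0=L/2$ and $k=\sqrt n$, and $\sqrt{V\sum_iE_i}=(n+o(1))\tilde\lambda$.

**Property (b).** View $x$ as an $m\times m$ matrix with row sums $\sigma_j$ and column sums $\sigma'_k$. Define $U,U'\in\mathbb R^m$ by
$$U_j=(2\sigma_j-1)_+-(-2\sigma_j-1)_+,\qquad U'_k=(2\sigma'_k-1)_++(-2\sigma'_k-1)_+.$$
Let $\alpha,\beta$ range over the rows of an $m\times m$ Hadamard matrix, and put
$$F(x)=\frac1{2m^2}\sum_{\alpha,\beta}\big(|\alpha\cdot U+\beta\cdot U'|-|\alpha\cdot U-\beta\cdot U'|\big)\,\alpha\beta^T.$$
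At a signed basis matrix $x=\pm e_je_k^T$, we have $U=\pm e_j$ and $U'=e_k$. The bracket then equals $2(\alpha\cdot U)(\beta\cdot U')$. Since $\sum_\alpha\alpha\alpha^T=mI$, it follows that $F(x)=x$. Also, $F(x)=0$ whenever all row and column sums lie in $[-\frac12,\frac12]$.

The function $F$ is a three-layer network with hidden widths $4m$ and $4m^2$. Its weight matrices have squared Frobenius norms $16m^2$, $16m^3$ and $1$. Insert $L-3$ identity layers after the first hidden layer and rescale. The cost becomes
$$\frac L2\big(256\,m^5(4m)^{L-3}\big)^{1/L}=O_L(m^{1+2/L}),$$
which is $o(N)$ as $m\to\infty$.

In the last hidden layer, add the neurons $(S(c-k))_+$ for $0\le k<K$. They need no penalized incoming weights. With outgoing weights $O(1/S)$, they produce $0$ in context $0$ and $t_c$ in each context $c\ge1$. For large $S$, they cost at most $1$.

The resulting network is exact in context $0$. In the other contexts, its residual is $\delta g-F(t_c+\delta g)$. The row and column sums of $t_c$ lie in $[0,\frac14]$ and $F$ is Lipschitz, so Gaussian tail bounds give $\mathbb E|F(t_c+\delta g)|^2=o(\delta^2)$. Hence $E=(n+o(1))\delta^3=(\kappa N+o(1))\lambda$.

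**Property (c).** Take an ideal network with bounded $R_0$. Its Jacobian in $x$ is $W_LD(x,c)W_{L-1}Jh(x)$, where $D(x,c)$ is a diagonal $0/1$ matrix. Let $c$ be uniform on $\{1,\dots,K\}$, let $g'$ be an independent copy of $g$, and define
$$B=\mathbb E_g\,Jf(t_c+\delta g,c),\qquad B'=W_L\,\mathbb E_g[D(t_c+\delta g,c)]\,W_{L-1}\,Jh(t_c+\delta g').$$
Both matrices are bounded. Jensen's inequality and Lemma B.3 give $\mathbb E\|B-B'\|_F^2=o(1)$. By (6),
$$\frac E{\kappa\lambda}\ge\mathbb E\|B-I\|_F^2\ge\mathbb E\|B'-I\|_F^2-o(1).$$

Almost every realization of $B'$ has the form in Lemma B.2(i). By (2), $Ls^p\ge C_L(2s-s^2)$ for all $s\ge0$. Since $\operatorname{tr}B'\le\sum_is_i(B')$, we obtain
$$R_0\ge\frac L2\sum_is_i(B')^p\ge\frac{C_L}2\big(2\operatorname{tr}B'-\|B'\|_F^2\big)=\frac{C_L}2\big(n-\|B'-I\|_F^2\big).$$
Taking expectations gives (c). This completes the proof of Theorem 4.2. ∎

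## C Proof of Theorem 4.3

Put $\delta=\sqrt{\lambda/3}$. If a network has MSE $E$ on the three points, its residuals at any two of them differ in norm by at most $\sqrt{6E}$.

**Single-task networks.** Each task is fitted exactly by a chain of unit weights whose first bias is $0$ or $\delta$. The optimal loss is therefore at most $\tilde\lambda(L+\delta^2)/2$. In particular, $\sqrt{6E_i}\le\frac12$ for small $\lambda$.

The inputs $0$ and $1$ give $\gamma\ge1-\sqrt{6E_i}$. Since $(1-t)^p\ge1-2pt$ on $[0,\frac12]$, we have $R\ge\frac L2-2\sqrt{6E_i}$. Thus
$$E_i\le\tilde\lambda\delta^2+4\tilde\lambda\sqrt{6E_i}\le\tilde\lambda^2/3+4\tilde\lambda\sqrt{6E_i},$$
which implies $E_i\le100\tilde\lambda^2$.

**The multi-task network.** Let $v_1=f(1)-f(0)$ and $v_2=(f(0)-f(-\delta))/\delta$. Each is the image under $W_L$ of a vector of norm at most $\prod_{l<L}\|W_l\|_F$. For the orthonormal vectors $u_1=(1,1)/\sqrt2$ and $u_2=(-1,1)/\sqrt2$, it follows that
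$$\gamma^2\ge(u_1\cdot v_1)^2+(u_2\cdot v_2)^2.$$
An exact fit has $v_1=(1,1)$ and $v_2=(0,1)$. Suppose $E_{\rm multi}<\lambda/450$, so that $\sqrt{6E_{\rm multi}}<\delta/5$. For small $\delta$,
$$\gamma^2\ge(\sqrt2-\delta/5)^2+(1/\sqrt2-1/5)^2\ge9/4.$$
The loss is then at least $\lambda\frac L2(9/4)^{1/L}$.

On the other hand, a bias-free chain computes $(x_+,x_+)$ with loss $\lambda/18+\lambda\frac L2\,2^{1/L}$. This is strictly smaller, because
$$\frac L2\big((9/4)^{1/L}-2^{1/L}\big)\ge\frac12\ln\frac98>\frac1{18}.$$
This contradicts optimality. ∎

## D Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* By Step 1 of Lemma B.1 with $c\equiv0$, it suffices to consider minimizing sequences for the population loss. Let $B=\mathbb E\,Jf$ and $s_i=s_i(B)$.

Equation (6), Mirsky's inequality $\|A-B\|_F^2\ge\sum_i(s_i(A)-s_i(B))^2$ [17], and Lemma B.2(ii) give
$$E\ge\sum_i(\sqrt{\mu_i}-s_i)^2+\mathbb E|f-Bx|^2,\qquad R_0\ge\frac L2\sum_is_i^p.\tag{9}$$
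The loss is therefore at least $\sum_i\varphi_{\mu_i}(s_i)$, where
$$\varphi_t(s)=\tfrac12(\sqrt t-s)^2+\lambda\tfrac L2s^p.$$
Applying Lemma B.2(iii) to matrices with the singular vectors of $A$ shows that the infimum of the loss equals $\sum_i\min_{s\ge0}\varphi_{\mu_i}(s)$.

By (2), $\min\varphi_t<\varphi_t(0)$ exactly when $t>\tau$. The derivative $\varphi_t'(s)=s+\lambda s^{p-1}-\sqrt t$ is strictly convex for $p<1$, and is increasing for $p=1$. Hence for $t>\tau$ the unique minimizer is the largest root $s(t)$.

Along a minimizing sequence, it follows that $s_i\to s(\mu_i)$, that $\mathbb E|f-Bx|^2\to0$, and that the slack in (9) vanishes. Thus $E\to\sum_i(\sqrt{\mu_i}-s(\mu_i))^2=\sum_ie(\mu_i)$. The same argument applies to each row of $A$, since $\Sigma_{ii}\ge\mu_n>\tau$. This gives the single-task formula.

For whitening, apply the argument to $A'=\Sigma^{-1/2}A$, whose singular values all equal $1$. With $s=s(1)$, we have $\|B\|_F^2\to ns^2$ and $\|B-A'\|_F^2\to n(1-s)^2$. These imply $B\to sA'$. The de-whitened residual therefore converges in $L^2$ to $(1-s)Ax$, whose mean square is $e(1)\operatorname{tr}\Sigma$. This residual has bounded Lipschitz constant, so its sample mean square has the same limit. ∎

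*Proof of Corollary 5.2.* On its increasing branch, the convex function $s+\lambda s^{p-1}$ has a concave increasing inverse. So $s(t)$ is concave and strictly increasing. For $p<1$, the function $s^{2p-2}$ is strictly convex and decreasing. Hence $e$ is strictly convex on $(\tau,\infty)$.

Write $\Sigma=O\operatorname{diag}(\mu)O^T$ with $O$ orthogonal. Jensen's inequality gives $e(\Sigma_{ii})\le\sum_jO_{ij}^2e(\mu_j)$. Equality holds for all $i$ only if every coordinate vector is an eigenvector of $\Sigma$. Summing over $i$ proves (i).

As $\lambda\to0$, we have $s(t)\to\sqrt t$, so $e(t)=(1+o(1))\lambda^2t^{p-1}$. Comparing $e(1)\operatorname{tr}\Sigma$ with $\sum_ie(\mu_i)$ proves (ii). ∎
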